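# A Short Proof of Strong Convergence for an Accelerated Viscosity Forward-backward Algorithm with a Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chumpungam, Sarnmeta and Suantai introduced an inertial viscosity forward-backward algorithm with a linesearch for minimizing a sum of two convex functions on a real Hilbert space, without assuming a Lipschitz gradient. They proved that it converges strongly if a minimizer exists, the step sizes stay away from zero, the viscosity parameters vanish and are not summable, and the inertial displacements are negligible compared with these parameters. We give a short proof of this theorem under the same assumptions. An elementary penalty inequality reduces it to one linear recursion for a weighted sum of the squared distance to the limit and the objective gap. The proof needs no case distinction, no preliminary bound on the iterates and no analysis of their weak cluster points. It also gives convergence of the objective values.

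*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C30.

*Key words and phrases.* Convex minimization, forward-backward algorithm, linesearch, viscosity approximation, penalty inequality.

## 1. Introduction

Models in signal recovery, regression and data classification often lead to the *convex minimization problem*

$$\min_{x\in H}\{f(x)+g(x)\}, \tag{1.1}$$

where $H$ is a real Hilbert space, $f,g:H\to\mathbb R\cup\{+\infty\}$ are convex, and $f$ is differentiable. For every $\alpha>0$, its solutions are the fixed points of

$$T_\alpha x:=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

The *forward-backward algorithm* [11] iterates these mappings, with step sizes classically chosen from a Lipschitz constant of $\nabla f$.

In 2016, Bello Cruz and Nghia [4] dispensed with this constant. They worked under the following assumptions, where $D:=\operatorname{dom}g$.

**A1.** The functions $f$ and $g$ are proper, convex and lower semicontinuous, and $D\subseteq\operatorname{dom}f$.

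**A2.** The function $f$ is differentiable on an open set containing $D$. On each bounded subset of $D$, its gradient is bounded and uniformly continuous.

Their linesearch reduces $\alpha$ until $\alpha\|\nabla f(T_\alpha x)-\nabla f(x)\|\le\delta\|T_\alpha x-x\|$. In 2019, Kankam, Pholasa and Cholamjiak [8] gave a variant with two forward-backward steps per iteration. Both methods converge weakly when (1.1) has a solution.

To obtain strong convergence, Chumpungam, Sarnmeta and Suantai [5] combined a two-step linesearch with the inertial step of Polyak [14] and the viscosity step of Moudafi [13]. A related method appears in [16]. The proof in [5] first bounds the iterates and then splits into two cases, according to whether their distance to the proposed limit is eventually monotone. In each case it shows that a residual vanishes and identifies weak cluster points through the demiclosedness of a subdifferential. It concludes by the lemmas of Xu [17] and Maingé [12]. The usual way to shorten such proofs is the lemma of Saejung and Yotkaew [15]. This moves the case distinction into a cited result, but boundedness, vanishing residuals and cluster points must still be dealt with.

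Our aim is to prove the theorem of [5] without any of these steps. Let $h=f+g-\min(f+g)$, and let $x^*$ be the proposed limit. The obstacle is an inner product of undetermined sign, which the viscosity step adds to $\|x_n-x^*\|^2$. We bound it by an arbitrarily small multiple of $1+\|x_n-x^*\|^2$ plus a large multiple of $h(x_n)$. The inner product is weighted by the vanishing viscosity parameter, so the large multiple is eventually absorbed by a term that the forward-backward steps already provide.

The ingredients have precedents. The penalty inequality, Lemma 2.1, is a form of the absence of a duality gap in convex bilevel optimization; see Giang-Tran et al. [7] for the finite-dimensional theory. Approximate forms of the projection inequality are used in proof mining [6, 9]. Attouch and Czarnecki [1] absorb a linear term into a penalty function under an integrability condition on its conjugate, which we do not need. Li, He and Xiao [10] treat inertial Tikhonov dynamics with an energy that contains both the objective gap and the distance to the limit. They first prove boundedness and convergence of the values, and then pass to weak cluster points. Our contribution is the use of a global penalty inequality to make such an energy satisfy a closed recursion. The algorithm and its strong convergence theorem belong to [5].

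## 2. Preliminaries

We use Banach's contraction principle and the following textbook facts [2]. Bounded closed convex subsets of $H$ are weakly compact. A proper lower semicontinuous convex function has a continuous affine minorant, and its proximal operator is nonexpansive. For $x\in D$ and $\alpha>0$, the equality $w=T_\alpha x$ holds if and only if $w\in D$ and

$$g(y)\ge g(w)+\Big\langle \frac{x-w}{\alpha}-\nabla f(x),\,y-w\Big\rangle\quad\text{for all }y\in H. \tag{2.1}$$

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. Moreover, $p=P_Cx$ if and only if $p\in C$ and

$$\langle x-p,\,y-p\rangle\le0\quad\text{for all }y\in C. \tag{2.2}$$

The next lemma is the only place where compactness is used.

**Lemma 2.1.** *Let $h:H\to[0,+\infty]$ be convex and lower semicontinuous. Let $p,u\in H$ satisfy $\langle u,x-p\rangle\le0$ whenever $h(x)=0$. Then, for every $\varepsilon>0$, there is $K>0$ such that*

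$$2\langle u,x-p\rangle\le\varepsilon(1+\|x-p\|^2)+Kh(x)\quad\text{for all }x\in H.$$

*Proof.* For $k=1,2,\dots$, put

$$C_k=\{x\in H:\ \varepsilon(1+\|x-p\|^2)+kh(x)\le2\langle u,x-p\rangle\}.$$

These sets are decreasing, closed and convex. They lie in the closed ball of radius $2\|u\|/\varepsilon$ about $p$, so they are weakly compact. A point $x$ common to all of them would satisfy $h(x)=0$ and $\langle u,x-p\rangle>0$, contrary to the hypothesis. Hence some $C_K$ is empty. $\square$

## 3. Main results

Throughout this section, A1 and A2 hold and the solution set $S_*$ of (1.1) is nonempty. The function

$$h:=f+g-\min(f+g)$$

is nonnegative, convex, lower semicontinuous and finite on $D$. Its zero set is $S_*$, which is therefore closed and convex.

We begin with the linesearch of [5], called Linesearch 3 there.

> **Linesearch.** Let $z\in D$, $\delta>0$, $\sigma>0$ and $\theta\in(0,1)$. For a trial step $\alpha$, write $w=T_\alpha z$, $v=T_\alpha w$ and
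> $$a=\|w-z\|,\qquad b=\|v-w\|,$$
> $$a'=\alpha\|\nabla f(w)-\nabla f(z)\|,\qquad b'=\alpha\|\nabla f(v)-\nabla f(w)\|.$$
> Return the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which
> $$a'\le4\delta a\qquad\text{and}\qquad a'+b'\le2\delta(a+b). \tag{3.1}$$

The following lemma serves only to show that the step sizes are defined. Its proof adapts the argument by contradiction in [4, 5].

**Lemma 3.1.** *The linesearch terminates.*

*Proof.* Suppose that every trial fails, and let $\alpha=\sigma\theta^k\to0$. Taking $x=y=z$ in (2.1) and using an affine minorant of $g$, we find a constant $M$, independent of $\alpha$, with

$$a^2\le\alpha\big(g(z)-g(w)+\langle\nabla f(z),z-w\rangle\big)\le M\alpha(1+a).$$

Thus $w\to z$, and $a'/\alpha\to0$ by continuity of $\nabla f$. Nonexpansiveness of the proximal operator gives $b\le a+a'$. Hence $v\to z$ and $b'/\alpha\to0$ as well.

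Failure of either test in (3.1) implies $2\delta a\le a'+b'$, so $(z-w)/\alpha\to0$. By lower semicontinuity, (2.1) with $x=z$ yields in the limit

$$g(y)\ge g(z)-\langle\nabla f(z),y-z\rangle\quad\text{for all }y\in H.$$

By (2.1) again, $T_\sigma z=z$. The first trial therefore satisfies (3.1), a contradiction. $\square$

Let $F:D\to D$ be a contraction with constant $c\in[0,1)$. The following method is Algorithm 3 of [5]. As there, the projection onto $D$ is understood to exist, as it does when $D$ is closed.

> **Algorithm.** Choose $x_0,x_1\in D$, $\delta\in(0,\frac18)$, $\sigma>0$, $\theta\in(0,1)$, $\mu\ge0$, $\tau_n,\zeta_n\in(0,1)$ and $\alpha_n\in[0,1]$. For $n\ge1$, compute
> $$\begin{cases}y_n=P_D\big(x_n+\beta_n(x_n-x_{n-1})\big),\\ z_n=(1-\zeta_n)y_n+\zeta_nF(y_n),\\ w_n=T_{\gamma_n}z_n,\\ x_{n+1}=(1-\alpha_n)w_n+\alpha_nT_{\gamma_n}w_n.\end{cases}$$
> Here $\gamma_n$ is returned by the linesearch at $z_n$. The inertial parameter is $\beta_n=\min\{\mu,\tau_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\beta_n=\mu$ otherwise.

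All the points $x_n,y_n,z_n,w_n$ lie in the convex set $D$.

The next lemma condenses the estimates of [5, Lemma 3.7], which go back to [3, 4]. The convergence proof in [5] keeps the residuals in these estimates and discards the objective gap. We do the opposite.

**Lemma 3.2.** *For every $p\in S_*$ and $n\ge1$,*

$$\|x_{n+1}-p\|^2+2\gamma_nh(x_{n+1})\le\|z_n-p\|^2.$$

*Proof.* Use the notation of the linesearch with $z=z_n$ and $\alpha=\gamma_n$, and put $\Psi(x)=\|x-p\|^2+2\alpha h(x)$. By (2.1) and the convexity of $f$,

$$g(w)-g(p)\le\Big\langle\frac{z-w}{\alpha}-\nabla f(z),\,w-p\Big\rangle,$$

$$f(w)-f(p)\le\langle\nabla f(w),w-z\rangle+\langle\nabla f(z),z-p\rangle.$$

Add these inequalities and multiply by $2\alpha$. Since $2\langle z-w,w-p\rangle=\|z-p\|^2-\|w-p\|^2-a^2$, we obtain

$$\Psi(w)\le\|z-p\|^2+2aa'-a^2.$$

The same computation for the step from $w$ to $v$, together with $\|w-p\|^2\le\Psi(w)$, gives

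$$\Psi(v)\le\Psi(w)+2bb'-b^2\le\|z-p\|^2+2(aa'+bb')-(a^2+b^2).$$

By (3.1) and $\delta\le\frac18$, we have $2aa'\le a^2$ and

$$2(aa'+bb')\le2(a+b)(a'+b')\le\tfrac12(a+b)^2\le a^2+b^2.$$

Thus the convex function $\Psi$ is at most $\|z-p\|^2$ at both $w$ and $v$, and hence also at $x_{n+1}$. $\square$

We can now prove [5, Theorem 3.1], with an additional conclusion on the objective values.

**Theorem 3.3.** *Assume A1, A2 and $S_*\neq\emptyset$. Let $\{x_n\}$ be generated by the algorithm, and suppose that*

**C1.** $\zeta_n\to0$ *and* $\sum_{n=1}^\infty\zeta_n=+\infty$;

**C2.** $\gamma_n\ge\gamma$ *for all $n$ and some* $\gamma>0$;

**C3.** $\tau_n/\zeta_n\to0$.

*Then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_{S_*}F(x^*)$, and $(f+g)(x_n)\to\min(f+g)$.*

*Proof.* The contraction $P_{S_*}F$ of $S_*$ has a unique fixed point $x^*$. Put

$$u=F(x^*)-x^*,\qquad\kappa=1-c,\qquad\eta_n=\tau_n/\zeta_n,$$

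$$r_n=\|x_n-x^*\|,\qquad E_n=r_n^2+2\gamma h(x_n).$$

Each $E_n$ is finite, and it suffices to show that $E_n\to0$.

Since $x_n\in D$, we have $\|y_n-x_n\|\le\beta_n\|x_n-x_{n-1}\|\le\tau_n$. The mapping $(1-\zeta_n)I+\zeta_nF$ is nonexpansive, so $z_n$ is within $\tau_n$ of $(1-\zeta_n)x_n+\zeta_nF(x_n)$. We may therefore write $z_n=x_n+\zeta_nq_n$, where

$$q_n=u+\big(F(x_n)-F(x^*)\big)-(x_n-x^*)+e_n,\qquad\|e_n\|\le\eta_n.$$

Consequently,

$$2\langle q_n,x_n-x^*\rangle\le2\langle u,x_n-x^*\rangle-2\kappa r_n^2+\eta_n(1+r_n^2),$$

$$\|q_n\|^2\le(\|u\|+\eta_n+2r_n)^2\le\big((\|u\|+\eta_n)^2+4\big)(1+r_n^2).$$

By Lemma 3.2 and C2, $E_{n+1}\le\|(x_n-x^*)+\zeta_nq_n\|^2$. Expanding the square gives

$$E_{n+1}\le(1-2\kappa\zeta_n)r_n^2+2\zeta_n\langle u,x_n-x^*\rangle+\zeta_n\rho_n(1+r_n^2), \tag{3.2}$$

where $\rho_n=\eta_n+\zeta_n\big((\|u\|+\eta_n)^2+4\big)\to0$ by C1 and C3.

Fix $\varepsilon\in(0,\kappa/2]$. By (2.2), Lemma 2.1 applies to $h$, $u$ and $p=x^*$; let $K$ be its constant. Choose $N$ so that $\rho_n\le\varepsilon$ and $K\zeta_n\le2\gamma(1-\kappa\zeta_n)$ for all $n\ge N$. For these $n$, (3.2) yields

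$$\begin{aligned}E_{n+1}&\le(1-2\kappa\zeta_n)r_n^2+2\varepsilon\zeta_n(1+r_n^2)+K\zeta_nh(x_n)\\&\le(1-\kappa\zeta_n)E_n+2\varepsilon\zeta_n.\end{aligned}$$

Subtracting $2\varepsilon/\kappa$ from both sides and iterating, we get

$$E_{n+1}-\frac{2\varepsilon}{\kappa}\le\Big(E_N-\frac{2\varepsilon}{\kappa}\Big)\prod_{k=N}^n(1-\kappa\zeta_k).$$

The product tends to zero by C1, so $\limsup_{n\to\infty}E_n\le2\varepsilon/\kappa$. Since $\varepsilon$ can be arbitrarily small, $E_n\to0$. $\square$

We note that the boundedness and uniform continuity in A2 were not used. Continuity of $\nabla f$ on $D$ suffices, and it enters only in Lemma 3.1. The proofs also allow $\delta=\frac18$ and arbitrary $\tau_n\ge0$ satisfying C3.

## 4. Applications to Data Classification Problems

In [5], the algorithm trains an extreme learning machine by solving

$$\min_x\{\|\mathbf Hx-\mathbf T\|_2^2+\lambda\|x\|_1\}. \tag{4.1}$$

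Here $\mathbf H\ne0$ is the hidden layer output matrix, $\mathbf T$ contains the targets, $\lambda>0$, and the norms are taken entrywise. For this problem, C2 holds automatically.

**Corollary 4.1.** *Apply the algorithm to (4.1), with $f(x)=\|\mathbf Hx-\mathbf T\|_2^2$, $g(x)=\lambda\|x\|_1$ and $F(x)=cx$, where $0\le c<1$. Under C1 and C3, the iterates converge to the solution of least Euclidean norm.*

*Proof.* The objective is continuous and coercive on a finite-dimensional space, so $S_*\ne\emptyset$. The gradient of $f$ is Lipschitz with some constant $L>0$, so A1 and A2 hold. Every $\alpha\le2\delta/L$ satisfies (3.1), whence $\gamma_n\ge\min\{\sigma,2\delta\theta/L\}$. Theorem 3.3 gives $x_n\to x^*=P_{S_*}(cx^*)$. By (2.2), $\langle-x^*,y-x^*\rangle\le0$ for all $y\in S_*$, that is, $x^*=P_{S_*}0$. $\square$

By the note after Theorem 3.3, this covers the choices $c=0.99$, $\zeta_n=1/(100n)$ and $\tau_n=10^{30}/n^2$ in the experiments of [5]. We refer to that paper for numerical results.

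## 5. Conclusions

We have reproved the strong convergence theorem of [5] under its original assumptions A1, A2, $S_*\neq\emptyset$ and C1–C3. The forward-backward steps control the objective gap, and the penalty inequality lets this gap absorb the linear term produced by the viscosity step. The resulting recursion gives convergence of the iterates and of the objective values at the same time.

## References

[1] Attouch, H.; Czarnecki, M.-O. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *J. Differential Equations* **248** (2010), 1315–1344.

[2] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed., Springer, Cham, 2017.

[3] Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** (2009), 183–202.

[4] Bello Cruz, J. Y.; Nghia, T. T. A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), 1209–1238.

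[5] Chumpungam, D.; Sarnmeta, P.; Suantai, S. A new accelerated viscosity forward-backward algorithm with a linesearch for some convex minimization problems and its applications to data classification. *Carpathian J. Math.* **39** (2023), no. 1, 125–138.

[6] Ferreira, F.; Leuştean, L.; Pinto, P. On the removal of weak compactness arguments in proof mining. *Adv. Math.* **354** (2019), 106728.

[7] Giang-Tran, K.-H.; Ho-Nguyen, N.; Kılınç-Karzan, F.; Shen, L. Convergence, duality and well-posedness in convex bilevel optimization. Preprint, arXiv:2509.18304 (2025).

[8] Kankam, K.; Pholasa, N.; Cholamjiak, P. On convergence and complexity of the modified forward-backward method involving new linesearches for convex minimization. *Math. Methods Appl. Sci.* **42** (2019), 1352–1362.

[9] Kohlenbach, U. On quantitative versions of theorems due to F. E. Browder and R. Wittmann. *Adv. Math.* **226** (2011), 2764–2795.

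[10] Li, H.-L.; He, X.; Xiao, Y.-B. Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. Preprint, arXiv:2612.10930 (2026).

[11] Lions, P. L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **16** (1979), 964–979.

[12] Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

[13] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[14] Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4** (1964), 1–17.

[15] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

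[16] Suantai, S.; Jailoka, P.; Hanjing, A. An accelerated viscosity forward-backward splitting algorithm with the linesearch process for convex minimization problems. *J. Inequal. Appl.* **2021** (2021), no. 42.

[17] Xu, H. K. Another control condition in an iterative method for nonexpansive mappings. *Bull. Austral. Math. Soc.* **65** (2002), 109–113.
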